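# Wavelet Variance for Random Fields: Joint Normality in Total Variation at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the joint law of M-estimators of the wavelet variance of a random field observed at the $N$ sites of a $D$-dimensional rectangle. For an arbitrary set $\mathcal J$ of scales, we bound the total variation distance to a Gaussian law by a multiple of $(\sum_{j\in\mathcal J}2^{j_1+\dots+j_D}/N)^{1/2}$, with no further factor depending on the number of scales. The bound covers nonlinear, integrated and long-memory fields. It involves the smallest eigenvalue of the covariance matrix, which we bound away from zero, after discarding a fixed number of fine scales in the general case and none in the Gaussian case. The rate is exact for the standard estimator on Gaussian fields. As a consequence, joint normality holds if and only if $\max_{j\in\mathcal J}2^{j_1+\dots+j_D}=o(N)$.

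**Keywords and phrases:** Robust Inference, Joint Normality, Berry–Esseen Bound, Anisotropic Scales, Stein's Method.

## 1. Introduction

The Wavelet Variance (WV) splits the variability of a process into contributions from dyadic scales. Its estimation was studied for time series by Percival (1995) and Serroukh et al. (2000), under contamination by Mondal and Percival (2012a), and for images by Mondal and Percival (2012b). Many procedures combine the estimates from all available scales, a leading case being the Generalized Method of Wavelet Moments (GMWM) of Guerrier et al. (2013). They therefore depend on the law of a vector whose length grows with the sample.

Guerrier and Molinari (2016), hereafter GM, addressed this problem for a class of M-estimators. Their Theorem 3.2 asserts that standardized linear combinations of a truncated estimator are asymptotically normal in any dimension $D$. Their Theorem 3.3 removes the truncation when $D=1$, the filter is Haar's and the largest scale is $2^J=N^\alpha$ with $\alpha<1/2$. Neither result has an error bound. The present paper strengthens them in three ways:

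- It approximates the law of the whole untruncated vector in total variation, for any $D$, any Daubechies filter, any shape of rectangle and any set of scales.
- It gives a finite-sample rate and shows that this rate cannot be improved.
- It identifies exactly the sets of scales on which joint normality holds. Only the *volume* of a scale matters. For $D\ge2$, a filter may span a fixed fraction of the sample in $D-1$ directions, and the number of coarse scales left out may diverge arbitrarily slowly.

Section 2 sets up the notation and the class of fields. Section 3 states the results and compares them, and their assumptions, with earlier work. Section 4 concludes, and the proofs are in the appendices.

## 2. Multidimensional Wavelet Variance

A field $(X_k)$ is observed on $\mathcal K=\prod_{d=1}^D\{1,\dots,K_d\}$, and $N=\prod_dK_d$. We use the following notation.

- $h_r$: the level-$r$ maximal-overlap wavelet filter built from a Daubechies filter of length $L\ge2$. It has length $L_r=(2^r-1)(L-1)+1$ and satisfies $\sum_lh_r(l)^2=2^{-r}$.
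- $j\in\mathbb N_+^D$: a scale, with filter $h_j=h_{j_1}\otimes\dots\otimes h_{j_D}$ and transfer function $H_j(\omega)=\sum_lh_j(l)e^{-\mathrm il\cdot\omega}$.
- $W_{j,k}=\sum_lh_j(l)X_{k-l}$: the wavelet coefficients. The WV is $\nu_j^2=\operatorname{var}(W_{j,k})>0$, and $Y_{j,k}=W_{j,k}/\nu_j$.
- $\mathcal J$: any nonempty set of *admissible* scales, meaning that $L_{j_d}\le K_d/2$ for all $d$. We write $J=|\mathcal J|$.
- $\mathcal K_j=\prod_d\{L_{j_d},\dots,K_d\}$: the positions of the observable coefficients. Their number $M_j$ lies between $2^{-D}N$ and $N$.
- $v_j=2^{j_1+\dots+j_D}$ and $n_j=N/v_j$: the volume and the effective sample size of scale $j$. We set
$$n_*=\min_{j\in\mathcal J}n_j,\qquad \varepsilon=\Big(\sum_{j\in\mathcal J}n_j^{-1}\Big)^{1/2}.$$
- $i\vee j$, $i\wedge j$, $|i-j|$: the coordinatewise maximum, the coordinatewise minimum and the $\ell^1$ distance. Thus $v_{i\wedge j}=v_iv_j/v_{i\vee j}=\sqrt{v_iv_j}\,2^{-|i-j|/2}$.
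- $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $d_H^2/2\le d_{TV}\le d_H$.

Frequency integrals use normalized Lebesgue measure on the torus, and $|\omega_d|$ is the distance from $\omega_d$ to $2\pi\mathbb Z$. Positive constants $c,C$ may depend on $D$, the filter, the estimating function and the model. They never depend on $K_1,\dots,K_D$, on $\mathcal J$ or on individual scales.

Let $(\xi_u)_{u\in\mathbb Z^D}$ be independent standard Gaussian variables, and let $U_k=g((\xi_{k+u})_u)$ be a centered stationary field. We consider fields whose standardized coefficients have the form
$$Y_{j,k}=\sqrt{v_j}\sum_l\beta_j(k-l)\,U_l \tag{2.1}$$
with deterministic $\beta_j$. Both $\xi_u$ and $U_k$ may be vectors of fixed dimension. In that case $\beta_j(l)$ is a row vector and absolute values are Euclidean norms.

**Example 2.1.** *Let $\prod_d(1-B_d)^{e_d}X=U$, where $B_d$ is the backshift in direction $d$ and $0\le e_d\le L/2$ are integers. This includes stationary fields, random walks and random-walk sheets.*

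**Example 2.2.** *Let $X=(-\Delta)^{-\delta/2}U$, where $\Delta$ is the lattice Laplacian and $0<\delta<L/2$, in the sense that $W_j=((-\Delta)^{-\delta/2}h_j)*U$. This gives stationary long memory for $\delta<D/2$ and intrinsically stationary fields otherwise.*

## 3. M-Estimation of Wavelet Variance

Given a weight function $w$, put $\chi(x)=w^2(x)x^2$ and $a_j=\mathbb E\chi(Y_{j,0})$. As in GM, the correction $a_j$ is treated as known. The estimator $\hat\nu_j^2$ is the largest solution $\nu^2$ of
$$\frac1{M_j}\sum_{k\in\mathcal K_j}\chi(W_{j,k}/\nu)=a_j ,$$
and is set to zero if there is none. The choice $\chi(x)=x^2$ gives the standard estimator. Write $\partial_u$ for the derivative with respect to $\xi_u$, and consider the following conditions.

**(C1)** $U_0$ belongs to the Gaussian Sobolev space $\mathbb D^{2,10}$, and $\sum_u\|\partial_uU_0\|_{10}+\sum_{u,w}\|\partial_u\partial_wU_0\|_{10}<\infty$.

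**(C2)** For every $j$, (2.1) holds and $|\beta_j|$ is *$j$-spread*. This means that it is bounded by a mixture, of total mass at most $C$, of products $p_1\otimes\dots\otimes p_D$ of nonnegative sequences with $\|p_d\|_1\le1$ and $\|p_d\|_\infty\le2^{-j_d}$.

**(C3)** $\chi$ is even and $C^2$, $\chi(0)=0$, and $\chi''$ is bounded. For some $c_0>0$, $\mathbb E\chi(sY_{j,0})\le a_j-c_0(1-s)$ for all $j$ and all $s\in[0,1]$.

**(C4)** $\operatorname{cov}(W_{i,k},W_{j,l})=\int H_i\overline{H_j}\,e^{\mathrm i(k-l)\cdot\omega}f(\omega)\,d\omega$, where for some $b\ge0$ and all $j$,
$$f(\omega)\ge c\,v_j\nu_j^2\prod_d(1+2^{j_d}|\omega_d|)^{-b}.$$

Condition **(C1)** is a differentiable analogue of the functional dependence condition of Wu (2005). It holds, for instance, for linear fields with summable coefficients and innovations $q(\xi_u)$ with $q,q',q''$ in Gaussian $L^{10}$. It also holds for centered polynomials and exponentials of Gaussian linear fields with summable coefficients. Condition **(C2)** says that a coefficient averages $U$ over a region at least as large as its scale. Condition **(C3)** makes identifiability uniform in $j$. Condition **(C4)** is used only to bound a covariance matrix from below.

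**Remark 3.1.** *Suppose that $U$ is scalar, satisfies (C1) and has a spectral density bounded away from zero. Then Examples 2.1 and 2.2 satisfy (C2) and (C4), and so do finite sums of independent fields of these types. Condition (C3) always holds for the standard estimator. It holds for Tukey's biweight if the tuning constant satisfies $c_T^2>8\sup_j\mathbb EY_{j,0}^4$. For Gaussian fields this covers $c_T\ge4.9$, including the values $4.97$ and $7.88$ in GM. See Appendix C.*

By (C3), $\mu_j=\mathbb E[Y_{j,0}\chi'(Y_{j,0})]$ lies in $[c_0,\|\chi''\|_\infty]$. Define the standardized error and its linearization by
$$T_j=\sqrt{n_j}\Big(\frac{\hat\nu_j^2}{\nu_j^2}-1\Big),\qquad S_j=c_j\sum_{k\in\mathcal K_j}\big(\chi(Y_{j,k})-a_j\big),\qquad c_j=\frac{2\sqrt{n_j}}{\mu_jM_j}.$$
Let $\mathbf T=(T_j)_{j\in\mathcal J}$. Let $\Sigma$ be the covariance matrix of $(S_j)_{j\in\mathcal J}$, let $\lambda$ be its smallest eigenvalue, and let $\mathbf G\sim\mathcal N(0,\Sigma)$. Throughout, $Z$ is a standard normal variable.

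**Theorem 3.1.** *Under Conditions (C1) to (C3), $|\Sigma_{ij}|\le C2^{-|i-j|/4}$. If $\lambda>0$, then*
$$\mathbb P\big(Z>\sqrt{n_*/\lambda}\big)\le d_{TV}(\mathbf T,\mathbf G)\le d_H(\mathbf T,\mathbf G)\le\frac C\lambda\Big(\sum_{j\in\mathcal J}\frac{2^{j_1+\dots+j_D}}N\Big)^{1/2}.$$

The proof is in Appendices B.1 to B.3. The next result, proved in Appendix B.4, removes the factor $1/\lambda$.

**Theorem 3.2.** *Under Conditions (C1) to (C4), there are constants $c>0$ and $\bar v<\infty$ such that $\lambda\ge c$ in each of the following settings:*

**(S1)** *the wavelet coefficients are jointly Gaussian;*

**(S2)** *$\chi(x)=x^2$, and the entries of the $U_k$ are all independent, with nonconstant squares;*

**(S3)** *$v_j\ge\bar v$ for all $j\in\mathcal J$.*

Setting **(S3)** places no further restriction on the field or on $\chi$, and omits only a fixed finite set of scales. In all three settings the error is at most $C\varepsilon$. This order is attained for every choice of $\mathcal J$.

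**Theorem 3.3.** *Under Conditions (C1), (C2) and (C4), in Setting (S1) and with $\chi(x)=x^2$,*
$$c\min(1,\varepsilon)\le d_{TV}(\mathbf T,\mathbf G)\le C\min(1,\varepsilon).$$

The proof is in Appendix B.5. The following two corollaries are proved in Appendix B.6.

**Corollary 3.1.** *In any setting of Theorem 3.2,*
$$d_{TV}(\mathbf T,\mathbf G)\le C\,n_*^{-1/2}(\log n_*)^{(D-1)/2}.$$
*Along any sequence of rectangles and sets $\mathcal J$ in that setting, the following are equivalent:*

1. *$n_*\to\infty$;*
2. *$d_{TV}(\mathbf T,\mathbf G)\to0$;*
3. *$\mathbf s^T\Sigma^{-1/2}\mathbf T\xrightarrow{\mathcal D}\mathcal N(0,1)$ for every sequence of unit vectors $\mathbf s$.*

**Remark 3.2.** *The largest set with $n_*\ge n$ is the hyperbolic cross of admissible scales with $v_j\le N/n$. It omits at most $C(\log n)^D$ admissible scales, whatever the value of $N$. For a box $\mathcal J=\prod_d\{1,\dots,J_d\}$ we have $\varepsilon\asymp n_*^{-1/2}$, so the logarithm disappears.*

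The matrix $\Sigma$ accounts for boundary effects, which matter when a filter is comparable to the sample in some direction. Otherwise one can use the sandwich matrix of GM,
$$\Sigma^\infty_{ij}=\frac{4\nu_i^2\nu_j^2}{\mu_i\mu_j}\sum_{x\in\mathbb Z^D}\operatorname{cov}\big(\chi(Y_{i,0}),\chi(Y_{j,x})\big).$$

**Corollary 3.2.** *Assume (C1) to (C3) and $\lambda\ge c$. Suppose that $\beta_j$ vanishes outside $\prod_d[0,L_{j_d})$, as in Example 2.1. If $\max_{j\in\mathcal J}\max_d2^{j_d}/K_d\to0$, then*
$$\sup_{\|\mathbf s\|=1}d_{TV}\big(\sqrt N\,\mathbf s^T(\Sigma^\infty)^{-1/2}(\hat{\boldsymbol\nu}-\boldsymbol\nu),\,Z\big)\to0,$$
*where $\hat{\boldsymbol\nu}=(\hat\nu_j^2)_{j\in\mathcal J}$ and $\boldsymbol\nu=(\nu_j^2)_{j\in\mathcal J}$.*

### *3.1. Comparison with existing results*

Corollary 3.2 extends the conclusion of Theorem 3.3 in GM to all dimensions, all Daubechies filters and a wider range of scales. Theorems 3.1 to 3.3 go further, from linear combinations to all Borel sets and from convergence to its exact rate.

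Theorem 3.2 in GM needs a restriction on the coarsest scale that is missing from its statement. Take Gaussian white noise, the Haar filter, the standard estimator and $N=2^{J+1}$. Then $\Sigma^\infty_{JJ}\ge cN\nu_J^4$. Since the estimator is nonnegative, its standardized last coordinate is bounded below and cannot be asymptotically normal.

Guerrier et al. (2022) prove joint normality for time series and a fixed number of scales. Diverging scales of time series are treated by Roueff and Taqqu (2009) and Gannaz (2020), and for robust estimators by Kouamo et al. (2013). These are weak limit theorems for finitely many neighbouring scales or for particular weighted sums. General Berry–Esseen bounds for Gaussian functionals, such as those of Basse-O'Connor and Kramer-Bang (2025), contain factors that grow with the dimension. Any such factor would lose the equivalence in Corollary 3.1, because $n_*$ may diverge much more slowly than $J$.

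The assumptions are not nested. We allow long memory, but **(C1)** asks for more moments and more smoothness than the conditions of GM or Guerrier et al. (2022). Some smoothness is unavoidable, since for discrete data the total variation distance equals one. Like the joint theorem of GM, our results exclude Huber's weights.

The proofs use the Malliavin–Stein method (Nourdin and Peccati, 2012) and the second-order Poincaré argument of Chatterjee (2009). Multivariate total variation bounds were derived from this method, through entropy, by Nourdin et al. (2014). Our route, Lemma A.1, adapts the obstacle method of Ouyang et al. (2026). For Gaussian versions of that method see Gutiérrez and Manfredi (2026), who also describe a second-order estimate of Chen, Chewi, Lu and Zhang. Lemma B.4 uses the interpolation property of wavelet autocorrelations (Saito and Beylkin, 1993) and is related to the invertibility results of Nason et al. (2000). Both lemmas are tools, proved in full, and no novelty is claimed for them. The main new estimate is the cross-scale bound of Lemma B.2.

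### *3.2. Consequences for the GMWM*

Measurable maps do not increase total variation. In the settings of Theorem 3.2, the law of any statistic computed from $\hat{\boldsymbol\nu}$ is therefore within $C\varepsilon$ of its law in the Gaussian model $\hat\nu_j^2=\nu_j^2(1+G_j/\sqrt{n_j})$. This applies to the GMWM estimator, its minimized objective and a model selected by that objective, provided the weights are fixed or depend only on $\hat{\boldsymbol\nu}$. In particular, $\mathbf T^T\Sigma^{-1}\mathbf T$ is within $C\varepsilon$ of the chi-square law with $J$ degrees of freedom, and simultaneous bands calibrated on $\mathbf G$ have coverage error at most $C\varepsilon$.

## 4. Conclusion

For the fields considered here, the distance from the estimated WV vector to normality is controlled by the sum of the reciprocal effective sample sizes. Joint normality holds exactly when the smallest of these sizes diverges. This criterion covers the robust estimators, while the matching lower bound on the rate is proved only for the standard estimator on Gaussian fields. Estimation of $\Sigma$ and non-smooth weights are not treated.

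## Appendix A: Tools for Normal Approximation

We repeatedly use the following consequence of the Cauchy–Schwarz inequality:
$$\int|g|\,|dP-dQ|\le d_H(P,Q)\Big(2\int g^2dP+2\int g^2dQ\Big)^{1/2}. \tag{A-1}$$

### *A.1. From an Approximate Stein Identity to the Hellinger Distance*

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^J$. Put $\mathcal Lf=x\cdot\nabla f-\operatorname{tr}\nabla^2f$ and $P_t=e^{-t\mathcal L}$. Let $\mathcal Df=(\nabla f,\nabla^2f)$, with values in the Euclidean space $\mathsf E=\mathbb R^J\oplus\mathbb R^{J\times J}$. A *test function* is a smooth function whose derivatives of each positive order are bounded.

**Lemma A.1.** *Let $V$ be an integrable random vector, and let $\Xi$ be a random element of $\mathsf E$ with $\sigma^2=\mathbb E|\Xi|^2<\infty$. If $\mathbb E\,\mathcal Lf(V)=\mathbb E\langle\Xi,\mathcal Df(V)\rangle$ for all test functions, then $d_H(V,\gamma)\le60\sigma$.*

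*Proof.* Norms of functions refer to $\gamma$. Let $\Lambda$ multiply the two summands of $\mathsf E$ by $1$ and $2$, and put $\mathcal A=\mathcal L+\Lambda$. Hermite expansion gives
$$\mathcal A\mathcal D=\mathcal D\mathcal L,\qquad \mathcal DP_t=e^{-t\Lambda}P_t\mathcal D,\qquad\|\mathcal Df\|_2=\|\mathcal Lf\|_2 .$$
Hence $\mathcal Rh=\mathcal D\mathcal L^{-1}(h-\int h\,d\gamma)$ and its adjoint $\mathcal R^*$ are $L^2$ contractions.

*Step 1.* We show that for $F\in L^2(\gamma;\mathsf E)$ and $s>0$,
$$\gamma(|\mathcal R^*F|>s)\le2\|F\|_1/s. \tag{A-2}$$
The convex, continuous and coercive functional $\frac12\|\mathcal A^{1/2}u\|_2^2-\langle F,u\rangle+s\|u\|_1$ has a minimizer $u$ in $W^{1,2}(\gamma;\mathsf E)$. Its optimality condition reads $F=\mathcal Au+g$, where $|g|\le s$ and $g=su/|u|$ on $\{u\ne0\}$. Thus $\mathcal Au\in L^2$ and $u\in W^{2,2}$.

The gradient of a Sobolev function vanishes almost everywhere on its zero set. Applying this twice shows that $\nabla u$ and $\nabla^2u$ vanish, and hence $g=F$, almost everywhere on $\{u=0\}$.

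Test the equation against $u/\sqrt{|u|^2+\eta^2}$. The term containing $\mathcal Au$ is nonnegative, because $z\mapsto z/\sqrt{|z|^2+\eta^2}$ has a positive semidefinite Jacobian and $\Lambda\ge0$. Letting $\eta\to0$ gives $s\gamma(u\ne0)\le\int_{u\ne0}|F|\,d\gamma$. It follows that $\|g\|_1\le\|F\|_1$ and $\|g\|_2^2\le s\|F\|_1$.

For $h\in C_c^\infty$ we have $\langle\mathcal R^*\mathcal Au,h\rangle=\langle u,\mathcal Dh\rangle$. So $\mathcal R^*\mathcal Au$ is a linear differential expression of order two in $u$, and it vanishes almost everywhere on $\{u=0\}$. Therefore
$$\gamma(|\mathcal R^*F|>s)\le\gamma(u\ne0)+s^{-2}\|g\|_2^2,$$
which proves (A-2).

*Step 2.* We show that $\tau=d_{TV}(V,\gamma)\le17\sigma$. Replacing $f$ by $P_tf$ shows that the hypothesis also holds for $e^{-t}V+\sqrt{1-e^{-2t}}Z'$ and $e^{-t\Lambda}\Xi$, where $Z'\sim\gamma$ is independent. By weak lower semicontinuity of $d_{TV}$, we may thus assume that $V$ has a density $p$ with respect to $\gamma$. Put $F(x)=p(x)\mathbb E[\Xi\mid V=x]$, so that $\int_{p>0}|F|^2p^{-1}d\gamma\le\sigma^2$.

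Fix $t>0$. For bounded $h$, Mehler's formula shows that $f=\int_t^\infty(P_rh-\int h\,d\gamma)\,dr$ is a test function. Moreover $\mathcal Df=\mathcal RP_th$ is bounded by $C(t,J)\|h\|_\infty$. By duality,
$$\mathcal Q_t=P_t\mathcal R^*=\mathcal R^*e^{-t\Lambda}P_t$$
extends to a bounded operator on $L^1$, and the hypothesis becomes $P_tp-1=\mathcal Q_tF$. The operator $\mathcal Q_t$ is an $L^2$ contraction. Since $e^{-t\Lambda}P_t$ contracts $L^1$, $\mathcal Q_t$ also satisfies (A-2), first on $L^2$ and then on $L^1$ by density.

Split $F$ into $F_1=F1_{p\le2}$ and $F_2=F1_{p>2}$. Then $\|F_1\|_2\le\sqrt2\sigma$. Also $\|F_2\|_1\le\sigma\sqrt{2\tau}$, because $\int_{p>2}p\,d\gamma\le2\tau$. Using $\min(1,x)\le x^{2/3}$, we get
$$\int(1-P_tp)_+d\gamma\le\|\mathcal Q_tF_1\|_2+\int_0^1\gamma(|\mathcal Q_tF_2|>s)\,ds\le\sqrt2\sigma+3\big(2\sigma\sqrt{2\tau}\big)^{2/3}.$$
Letting $t\to0$ yields $\tau\le\sqrt2\sigma+6\sigma^{2/3}\tau^{1/3}$, and hence $\tau\le17\sigma$.

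*Step 3.* Since $d_H\le\sqrt2$, only the case $0<\sigma\le1/34$ remains. Take $m=\lfloor(34\sigma)^{-2}\rfloor$ independent copies of $(V,\Xi)$. Their concatenation, with block-diagonal matrix part, satisfies the hypothesis with $\sqrt m\,\sigma$ in place of $\sigma$. Hellinger affinities multiply, so Step 2 gives $1-(1-d_H^2/2)^m\le1/2$. Thus $d_H^2\le2\log2/m\le(60\sigma)^2$. □

### *A.2. Gaussian Calculus*

Let $\xi'$ be an independent copy of $\xi$. For functionals $F,G$ of $\xi$ and $t\in[0,1]$, put
$$F^t=F\big(t\xi+\sqrt{1-t^2}\,\xi'\big),\qquad[F,G]_t=\sum_u(\partial_uF)^t\,\partial_uG,\qquad[F,G]=\int_0^1[F,G]_t\,dt .$$
For functionals of $(\xi,\xi')$, $\partial_w$ denotes the gradient in $(\xi_w,\xi_w')$, so that $|\partial_w(F^t)|=|(\partial_wF)^t|$.

Chaos expansion gives $\frac d{dt}\mathbb E[F^tG]=\mathbb E[F,G]_t$ for $F,G\in\mathbb D^{1,2}$. Hence
$$\operatorname{cov}(F,G)=\mathbb E[F,G],\qquad|\operatorname{cov}(F,G)|\le\sum_w\|\partial_wF\|_2\|\partial_wG\|_2. \tag{A-3}$$
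The Gaussian $L^p$ Poincaré inequality (Pisier, 1986) and Minkowski's inequality give, for $p\ge2$,
$$\|F-\mathbb EF\|_p^2\le C_p\sum_w\|\partial_wF\|_p^2. \tag{A-4}$$
Apply this to $[F,G]_t$ with $p=2$. Since $\xi$ and $t\xi+\sqrt{1-t^2}\xi'$ are exchangeable,
$$\operatorname{var}[F,G]\le C\sup_t\big(\mathbb E|\nabla^2G\,(\nabla F)^t|^2+\mathbb E|\nabla^2F\,(\nabla G)^t|^2\big). \tag{A-5}$$

Finally, let $S,R$ be vectors with coordinates in $\mathbb D^{1,2}$, where $S$ is centered with covariance $\Sigma\succeq\lambda I$. Put $V=S+R$. By (A-3) and the chain rule,
$$\mathbb E[V\cdot\nabla f(V)]=\sum_{i,j}\mathbb E\big([S_i,V_j]\,\partial_i\partial_jf(V)\big)+\mathbb E[R\cdot\nabla f(V)].$$
Lemma A.1, applied to $\Sigma^{-1/2}V$, now yields
$$d_H^2\big(V,\mathcal N(0,\Sigma)\big)\le\frac C{\lambda^2}\sum_{i,j}\mathbb E\big([S_i,V_j]-\Sigma_{ij}\big)^2+\frac C\lambda\mathbb E|R|^2. \tag{A-6}$$

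## Appendix B: Proofs

### *B.1. Interaction Between Scales*

We write $\pi_j$ for a nonnegative $j$-spread sequence, which may change from line to line and absorbs constants. A fixed nonnegative summable sequence is a mixture of point masses and is denoted by $\pi_0$. Reflection preserves spreadness, and the definition gives
$$\pi_i*\pi_j\le\pi_{i\vee j},\qquad\|\pi_j\|_1\le C,\qquad\|\pi_j\|_\infty+\|\pi_j\|_2^2\le C/v_j .$$
Young's inequality gives
$$\sum_w\Big(\sum_{m\in\mathcal K_j}\pi_j(m-w)\Big)^2\le CN. \tag{B-1}$$
By (C1), (C2) and stationarity,
$$\|\partial_wY_{j,k}\|_{10}+\sum_u\|\partial_u\partial_wY_{j,k}\|_{10}\le\sqrt{v_j}\,\pi_j(k-w),\qquad\sum_k\|\partial_u\partial_wY_{j,k}\|_{10}\le\sqrt{v_j}\,\pi_0(u-w). \tag{B-2}$$
In particular $\|\partial_wY_{j,k}\|_{10}\le Cv_j^{-1/2}$, and $\|Y_{j,k}\|_{10}\le C$ by (A-4).

We have $c_i\le C(Nv_i)^{-1/2}$ and $|\chi'(x)|\le C|x|$. The chain rule and Hölder's inequality therefore give
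$$\|\partial_uS_i\|_5\le CN^{-1/2},\qquad\|\partial_w\partial_uS_i\|_5\le N^{-1/2}\big(\sqrt{v_i}\,\pi_i+\pi_0\big)(u-w). \tag{B-3}$$
Similarly, the product rule and (B-2) show that $\sigma_t=[Y_{i,k},Y_{j,l}]_t$ satisfies
$$\|\sigma_t\|_2+\sum_w\|\partial_w\sigma_t\|_2\le\sqrt{v_iv_j}\,\pi_{i\vee j}(k-l). \tag{B-4}$$

**Lemma B.1.** *We have $|\mathbb E\chi'(Y_{j,0})|\le Cv_j^{-1/2}$. Moreover, let $F=(Y_{i,k}^t,Y_{j,l})$, let $F^\circ$ be centered Gaussian with the same covariance, and let $v=\min(v_i,v_j)$. If $|\nabla g(x)|\le C(1+|x|)$, then $|\mathbb Eg(F)-\mathbb Eg(F^\circ)|\le Cv^{-1/6}$.*

*Proof.* Regard $F$ as a functional of the Gaussian family $(\xi,\xi')$. For $a,a'\in\{1,2\}$, (B-2) gives
$$\sum_w\Big(\sum_u\|\partial_w\partial_uF_a\|_4\|\partial_uF_{a'}\|_4\Big)^2\le C/v .$$
So $\operatorname{var}[F_a,F_{a'}]\le C/v$ by (A-5). Taking $i=j$ and a single coordinate, (A-6) yields $d_H(Y_{j,0},Z)\le Cv_j^{-1/2}$. The first claim follows from (A-1), because $\chi'$ is odd.

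For the second claim, add an independent $\mathcal N(0,\eta^2I_2)$ vector to $F$ and to $F^\circ$, where $\eta\le1$. This adds $\eta^2I_2$ to both the bracket matrix and the covariance, and changes the expectations of $g$ by at most $C\eta$. By (A-6) and (A-1), the difference in question is at most $C(\eta+\eta^{-2}v^{-1/2})$. Take $\eta=v^{-1/6}$. □

**Lemma B.2.** *Let $A_{ij,m}=v_j^{-1/2}[S_i,Y_{j,m}]_t$. Uniformly in $t$ and $m$,*
$$|\mathbb EA_{ij,m}|\le\frac C{\sqrt{Nv_i}},\qquad\|A_{ij,m}-\mathbb EA_{ij,m}\|_{10/3}\le C\sqrt{\frac{v_{i\wedge j}}{Nv_j}}.$$

*Proof.* We have $A_{ij,m}=c_iv_j^{-1/2}\sum_{k\in\mathcal K_i}\chi'(Y^t_{i,k})[Y_{i,k},Y_{j,m}]_t$. Write the expectation of each summand as a product of means plus a covariance. Both $|\mathbb E\chi'(Y_{i,k}^t)|$ and $\sup_w\|\partial_w\chi'(Y_{i,k}^t)\|_2$ are at most $Cv_i^{-1/2}$. By (A-3) and (B-4), each expectation is at most $\sqrt{v_j}\,\pi_{i\vee j}(k-m)$ in absolute value. Summing over $k$ proves the first bound.

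Next differentiate $A_{ij,m}=v_j^{-1/2}\sum_u(\partial_uS_i)^t\partial_uY_{j,m}$. By (B-2), (B-3) and Hölder's inequality,
$$\|\partial_wA_{ij,m}\|_{10/3}\le N^{-1/2}\big(\pi_j+\sqrt{v_i}\,\pi_{i\vee j}\big)(m-w).$$
The sum of the squares over $w$ is at most $CN^{-1}(v_j^{-1}+v_i/v_{i\vee j})\le Cv_{i\wedge j}/(Nv_j)$. Now apply (A-4). □

Put $e_{ij}^2=v_{i\wedge j}/v_j+1/v_i$. Then $\|A_{ij,m}\|_{10/3}\le CN^{-1/2}e_{ij}$, and
$$\sum_{i,j\in\mathcal J}\frac{e_{ij}^2}{n_j}\le\frac1N\sum_{i,j\in\mathcal J}\Big(\frac{v_i+v_j}2\,2^{-|i-j|/2}+\frac{v_j}{v_i}\Big)\le\frac CN\sum_{j\in\mathcal J}v_j=C\varepsilon^2. \tag{B-5}$$
This summation is the reason why no factor of $J$ appears.

### *B.2. Linearization of the Estimator*

**Lemma B.3.** *There are a compactly supported $C^1$ function $R_j$ and a nonnegative function $\Theta_j$, both of $y=(Y_{j,k})_{k\in\mathcal K_j}$, such that*
$$\|\Theta_j\|_5\le Cn_j^{-1/2},\qquad|R_j|\le C\sqrt{n_j}\,\Theta_j^2,\qquad|\nabla_yR_j|\le Cv_j^{-1/2}\Theta_j,\qquad\mathbb P(T_j\ne S_j+R_j)\le C/n_j .$$

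*Proof.* We drop the index $j$. Put
$$\Psi(s)=M^{-1}\sum_k\chi(sy_k)-a,\qquad\bar\Psi(s)=\mathbb E\Psi(s),\qquad m_2=|y|^2/M.$$
Then $\hat\nu^2/\nu^2=\hat s^{-2}$, where $\hat s$ is the smallest positive zero of $\Psi$ when one exists. Let $\kappa=\|\chi''\|_\infty$, $\rho=c_0/(8\kappa)\le1/8$ and $\eta=\min(1,c_0\rho/4)$. Let $\mathcal T$ consist of the point $1$ and a finite $\rho^2$-net of $[0,1-\rho]$. Define
$$\Theta^2=(m_2-1)^2+(\Psi'(1)-\mu)^2+\sum_{s\in\mathcal T}\big(\Psi(s)-\bar\Psi(s)\big)^2 .$$
Each term is the square of a centered average of some $g(y_k)$ with $|g'(x)|\le C|x|$. Thus (A-4), (B-1) and (B-2) give $\|\Theta\|_5\le Cn^{-1/2}$.

On the open set $\{\Theta<\eta\}$ we have $m_2\le2$. Hence $|\Psi''|\le2\kappa$ everywhere and $|\Psi'|\le2\kappa$ on $[0,1]$. Together with (C3), this gives
$$\Psi\le-c_0\rho+\eta+2\kappa\rho^2<0\ \text{ on }[0,1-\rho],\qquad\Psi'\ge c_0/2\ \text{ on }[1-\rho,1+\rho],\qquad\Psi(1+\rho)>0 .$$
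So $\hat s$ is the unique zero in $(1-\rho,1+\rho)$. It is a $C^1$ function of $y$, and $|\hat s-1|\le C\Theta$. For $s$ between $1$ and $\hat s$ we have $|\Psi'(s)-\mu|\le C\Theta$. The mean value theorem then gives $\hat s^{-2}-1=2\Psi(1)/\mu+O(\Theta^2)$, that is, $|T-S|\le C\sqrt n\,\Theta^2$.

Implicit differentiation gives
$$\nabla_y(T-S)=2\sqrt n\Big(\frac{(\nabla_y\Psi)(\hat s)}{\hat s^3\Psi'(\hat s)}-\frac{(\nabla_y\Psi)(1)}\mu\Big).$$
For $s\le2$, the vector $\nabla_y\Psi(s)=M^{-1}(s\chi'(sy_k))_k$ has norm, and Lipschitz constant in $s$, at most $CM^{-1/2}$. Hence $|\nabla_y(T-S)|\le C\sqrt{n/M}\,\Theta\le Cv^{-1/2}\Theta$. On the same set, $|\nabla_y\Theta^2|\le CM^{-1/2}$.

Take a smooth function $\zeta$ equal to $1$ on $[0,\eta^2/4]$ and to $0$ on $[\eta^2/2,\infty)$. Then $R=\zeta(\Theta^2)(T-S)$ satisfies the stated bounds, and Markov's inequality gives $\mathbb P(\Theta>\eta/2)\le C/n$. □

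### *B.3. Proof of Theorem 3.1*

*Covariance decay.* We have $[S_i,S_j]_t=c_j\sqrt{v_j}\sum_{m\in\mathcal K_j}\chi'(Y_{j,m})A_{ij,m}$. Split each expectation into a product of means and a covariance. Lemmas B.1 and B.2 give
$$|\Sigma_{ij}|\le C(v_iv_j)^{-1/2}+C(v_{i\wedge j}/v_j)^{1/2}.$$
By symmetry we may assume $v_j\ge v_i$, and both terms are then at most $C2^{-|i-j|/4}$. Summing along rows shows that $\lambda\le\|\Sigma\|_{\rm op}\le C$.

*Upper bound.* The $w$-th coordinate of $\nabla^2S_j(\nabla S_i)^t$ is
$$c_j\sum_{m\in\mathcal K_j}\Big(\chi''(Y_{j,m})\,\partial_wY_{j,m}\,\sqrt{v_j}\,A_{ij,m}+\chi'(Y_{j,m})\sum_u\partial_w\partial_uY_{j,m}\,(\partial_uS_i)^t\Big).$$
By (B-2), (B-3) and Lemma B.2, its $L^2$ norm is at most
$$N^{-1}(\sqrt{v_j}\,e_{ij}+1)\sum_{m\in\mathcal K_j}\pi_j(m-w).$$
Since $v_je_{ij}^2\ge1$, (B-1) and (A-5) yield
$$\operatorname{var}[S_i,S_j]\le C\big(e_{ij}^2/n_j+e_{ji}^2/n_i\big).$$
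By Lemma B.3 and the Cauchy–Schwarz inequality,
$$|[S_i,R_j]_t|=\sqrt{v_j}\,\Big|\sum_{m\in\mathcal K_j}\frac{\partial R_j}{\partial y_m}A_{ij,m}\Big|\le C\,\Theta_j\Big(\sum_{m\in\mathcal K_j}A_{ij,m}^2\Big)^{1/2}.$$
Hölder's inequality with $\frac15+\frac3{10}=\frac12$, followed by Minkowski's inequality, gives $\mathbb E[S_i,R_j]^2\le Ce_{ij}^2/n_j$. Also $\mathbb ER_j^2\le C/n_j$.

Let $V=(S_j+R_j)_{j\in\mathcal J}$. From (A-6), (B-5) and $\lambda\le C$ we obtain $d_H(V,\mathbf G)\le C\varepsilon/\lambda$. Finally, $d_H^2(\mathbf T,V)\le2\mathbb P(\mathbf T\ne V)\le C\varepsilon^2$.

*Lower bound.* Choose $j$ with $n_j=n_*$. Then $T_j\ge-\sqrt{n_*}$ always, whereas $\mathbb P(G_j<-\sqrt{n_*})\ge\mathbb P(Z>\sqrt{n_*/\lambda})$. □

### *B.4. Proof of Theorem 3.2*

We use the following standard facts (Daubechies, 1992, Chapters 5 and 6). The scaling function $\varphi$ and the wavelet $\psi$ are bounded and compactly supported. The integer translates of $\varphi$ are orthonormal, and $\hat\psi(2^r\omega)=H_r(\omega)\hat\varphi(\omega)$. The autocorrelation $\Phi$ of $\varphi$ is continuous, has integral one and vanishes at the nonzero integers. Its support has endpoints $\pm(L-1)$. Let $p_r$ be the autocorrelation of the level-$r$ scaling filter, with $p_0$ the unit mass at zero. Then $h_r$ has autocorrelation $p_{r-1}-p_r$, and
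$$2^{-r}\Phi(2^{-r}x)=\sum_\tau p_r(\tau)\Phi(x-\tau). \tag{B-6}$$

**Lemma B.4.** *There are trigonometric polynomials $E_r$, $r\ge1$, such that $\int|H_{r'}|^2E_r\,d\omega=1_{r=r'}$ and $|E_r(\omega)|\le C_B2^r(1+2^r|\omega|)^{-B}$ for every $B$.*

*Proof.* Write $\Phi_s(x)=2^s\Phi(2^sx)$. We first find $g\in C_c^\infty(\mathbb R)$ with $\int g\Phi_s=1_{s\ge1}$ for all $s\in\mathbb Z$.

Let $s_0\ge0$ be the largest integer with $(L-1)2^{-s_0}>1/2$, and let $I=\{1/2<|x|<2L\}$. Fix a smooth $g_0$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. We seek $g=g_0+g_1$, with $g_1\in C_c^\infty(I)$, such that
$$\int g\,\Phi(\cdot-k)=0\quad(|k|<3L),\qquad\int g\,\Phi_s=1\quad(1\le s\le s_0).$$
This is a finite linear system for $g_1$. It is solvable if every linear relation among its left sides also holds among its right sides.

Suppose that $\sum_k\alpha_k\Phi(\cdot-k)+\sum_s\alpha'_s\Phi_s=0$ on $I$. Evaluation at the integers gives $\alpha_k=0$ for $0<|k|<2L$. On $1/2<|x|\le L$, only $\Phi_0,\dots,\Phi_{s_0}$ then remain. Their supports have distinct right endpoints exceeding $1/2$, so $\alpha_0$ and all $\alpha'_s$ vanish. The relation thus involves only $|k|\ge2L$, and the corresponding right sides $-\int g_0\Phi(\cdot-k)$ are zero. Hence the system is solvable.

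The resulting $g$ is orthogonal to all integer translates of $\Phi$. By (B-6), it is orthogonal to $\Phi_s$ for $s\le0$. For $s>s_0$, $g=1$ on the support of $\Phi_s$. So $g$ has the required property.

Put $d_r(\tau)=\int g(2^{-r}x)\Phi(x-\tau)\,dx$ and $E_r(\omega)=\sum_\tau d_r(\tau)e^{\mathrm i\tau\omega}$. By (B-6),
$$\sum_\tau d_r(\tau)p_{r'}(\tau)=\int g\Phi_{r-r'}=1_{r'<r}.$$
Differencing in $r'$ gives the first claim. The sequence $d_r$ is supported in $|\tau|\le C2^r$, and its differences of order $B$ are $O(2^{-rB})$. Summation by parts gives the second claim. □

**Lemma B.5.** *For centered Gaussian coefficients satisfying (C4) and every $\alpha\in\mathbb R^{\mathcal J}$,*
$$\operatorname{var}\Big(\sum_j\alpha_j\frac{\sqrt{n_j}}{M_j}\sum_{k\in\mathcal K_j}Y_{j,k}^2\Big)\ge c|\alpha|^2 .$$

*Proof.* By Isserlis' formula the variance equals $2\int q^2$, where $q(\omega)^2=f(\omega)\int|Q(\omega,\omega')|^2f(\omega')\,d\omega'$ and
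$$Q(\omega,\omega')=\sum_j\frac{\alpha_j\sqrt{n_j}}{\nu_j^2M_j}\sum_{k\in\mathcal K_j}H_j(\omega)\overline{H_j(\omega')}\,e^{\mathrm ik\cdot(\omega-\omega')}.$$
The polynomial $Q(\omega,\cdot)$ has its frequencies in $-\mathcal K$. It is therefore reproduced by convolution with $\mathcal V(x)=\sum_k\prod_d\zeta(k_d/K_d)e^{\mathrm ik\cdot x}$, where $\zeta\in C_c^\infty$ equals one on $[-1,1]$. With $E_j=\bigotimes_dE_{j_d}$, Lemma B.4 gives
$$\alpha_j=\frac{\nu_j^2}{\sqrt{n_j}}\int Q(\omega,\omega)E_j(\omega)\,d\omega=\frac{\nu_j^2}{\sqrt{n_j}}\iint Q(\omega,\omega')E_j(\omega)\mathcal V(\omega-\omega')\,d\omega'd\omega .$$

Let $w_j(\omega)=\prod_d(1+2^{j_d}|\omega_d|)$ and $w_K(x)=\prod_d(1+K_d|x_d|)$. We have $|E_j|\le Cv_jw_j^{-b-2}$ and, by summation by parts, $|\mathcal V|\le CNw_K^{-b-1}$. Since $w_j(\omega')\le w_j(\omega)w_K(\omega-\omega')$, (C4) implies
$$v_j\nu_j^2\le C\sqrt{f(\omega)f(\omega')}\;w_j(\omega)^b\,w_K(\omega-\omega')^b .$$
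Insert these bounds and apply the Cauchy–Schwarz inequality in $\omega'$, using $\int w_K^{-2}\le C/N$. This gives
$$|\alpha_j|\le C\int\sqrt{v_j}\,w_j^{-2}\,q\,d\omega .$$
The Gram matrix of the functions $\sqrt{v_j}\,w_j^{-2}$ has entries at most $C\sqrt{v_iv_j}/v_{i\vee j}=C2^{-|i-j|/2}$, so its operator norm is bounded. Hence $|\alpha|^2\le C\int q^2$. □

We now prove the theorem. Let $\Sigma^\circ$ be the covariance matrix of the sums $c_j\sum_{k\in\mathcal K_j}\chi(Y^\circ_{j,k})$, where $Y^\circ$ is centered Gaussian with the same covariances as $Y$. The projection of $\chi(Y_{j,k}^\circ)$ on the second Wiener chaos is $\frac12\mu^\circ((Y^\circ_{j,k})^2-1)$, where $\mu^\circ=\mathbb E[Z\chi'(Z)]$. By Lemma B.1, $\mu_j\to\mu^\circ$ as $v_j\to\infty$, so $\mu^\circ\ge c_0$. Orthogonality of the chaoses and Lemma B.5 give $\Sigma^\circ\succeq cI$. This settles **(S1)**.

In Setting **(S2)**, $\sum_j\alpha_jS_j$ is, up to centering, a symmetric quadratic form $\sum q_{uw}z_uz_w$ in independent standardized variables. Its variance is
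$$2\sum_{u\ne w}q_{uw}^2+\sum_u\operatorname{var}(z_u^2)\,q_{uu}^2.$$
This is at least a constant times its Gaussian value, so Lemma B.5 applies again.

For **(S3)** we compare $\Sigma$ with $\Sigma^\circ$. Let $\Gamma(r)=\operatorname{cov}(\chi(Z_1),\chi(Z_2))$ for standard normal variables with correlation $r$. Then $\Gamma'(r)=\mathbb E[\chi'(Z_1)\chi'(Z_2)]$, and $|\Gamma(r)|\le Cr^2$ because $\chi$ is even. Put $\varrho(t)=\mathbb E[Y_{i,k}^tY_{j,l}]$, so that $\varrho(0)=0$ and $\varrho'(t)=\mathbb E\sigma_t$. By (A-3),
$$\operatorname{cov}\big(\chi(Y_{i,k}),\chi(Y_{j,l})\big)=\int_0^1\mathbb E\big[\chi'(Y_{i,k}^t)\chi'(Y_{j,l})\,\sigma_t\big]\,dt .$$
Each derivative $\partial_w$ of the product $\chi'(Y_{i,k}^t)\chi'(Y_{j,l})$ has $L^2$ norm at most $C\bar v^{-1/2}$. By Lemma B.1, the mean of this product is within $C\bar v^{-1/6}$ of $\Gamma'(\varrho(t))$. Thus (A-3) and (B-4) yield
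$$\big|\operatorname{cov}\big(\chi(Y_{i,k}),\chi(Y_{j,l})\big)-\Gamma(\varrho(1))\big|\le\bar v^{-1/6}\sqrt{v_iv_j}\,\pi_{i\vee j}(k-l).$$
Summing over $k,l$ gives $|\Sigma_{ij}-\Sigma_{ij}^\circ|\le C\bar v^{-1/6}$.

Also $|\varrho(1)|\le\sqrt{v_iv_j}\,\pi_{i\vee j}(k-l)$, so $|\Sigma^\circ_{ij}|\le C\sqrt{v_iv_j}/v_{i\vee j}=C2^{-|i-j|/2}$. Combining these bounds with the decay of $\Sigma_{ij}$, we get
$$|\Sigma_{ij}-\Sigma^\circ_{ij}|\le C\bar v^{-1/12}2^{-|i-j|/8}.$$
Hence $\|\Sigma-\Sigma^\circ\|_{\rm op}\le C\bar v^{-1/12}$, and it suffices to take $\bar v$ large. □

### *B.5. Proof of Theorem 3.3*

The upper bound follows from Theorems 3.1 and 3.2. For the lower bound we first count scales. We have $\log_2n_j=\sum_d(\log_2K_d-j_d)$, and each summand is at least one. So at most $r^{D-1}$ admissible scales satisfy $2^r\le n_j<2^{r+1}$. Consequently
$$n_*^{-1}\le\varepsilon^2\le Cn_*^{-1}(\log n_*)^{D-1}. \tag{B-7}$$
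If $\varepsilon$ exceeds a fixed $\varepsilon_0>0$, then $n_*$ is bounded and Theorem 3.1 gives $d_{TV}\ge c$. We may therefore assume that $\varepsilon$ is small.

By diagonalization, $T_j$ has the law of $\sqrt{n_j}\sum_rx_r(Z_r^2-1)$, with independent standard normal $Z_r$, $x_r\ge0$ and $\sum_rx_r=1$. By the Cauchy–Schwarz inequality,
$$\mathbb ET_j^3=8n_j^{3/2}\sum_rx_r^3\ge8n_j^{3/2}\Big(\sum_rx_r^2\Big)^2=2\Sigma_{jj}^2\,n_j^{-1/2}.$$
Let $P(z)=\varepsilon^{-1}\sum_jn_j^{-1/2}z_j^3$. Then $\mathbb EP(\mathbf T)\ge c\varepsilon$ and $\mathbb EP(\mathbf G)=0$. The Poincaré inequality and $\|\Sigma\|_{\rm op}\le C$ give $\mathbb EP(\mathbf G)^2\le C$.

Both $P(\mathbf T)$ and $P(\mathbf G)$ are polynomials of degree at most six in Gaussian variables. By hypercontractivity, their $L^4$ norms are at most an absolute constant times their $L^2$ norms. Apply (A-1) to $P^2$, with $d_H\le C\varepsilon$, to get
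$$\mathbb EP(\mathbf T)^2\le C+C\varepsilon\big(\mathbb EP(\mathbf T)^2+1\big).$$
For small $\varepsilon$, both fourth moments are therefore bounded.

Let $m$ be the difference between the laws of $\mathbf T$ and $\mathbf G$. For every $x_0>0$, (A-1) now gives
$$c\varepsilon\le\int|P|\,d|m|\le2x_0\,d_{TV}(\mathbf T,\mathbf G)+\frac1{x_0}\int P^2d|m|\le2x_0\,d_{TV}(\mathbf T,\mathbf G)+\frac{C\varepsilon}{x_0}.$$
Taking $x_0$ to be a large constant completes the proof. □

### *B.6. Proofs of the Corollaries*

*Corollary 3.1.* The bound, and hence $1\Rightarrow2$, follows from Theorems 3.1 and 3.2 and (B-7). The implication $2\Rightarrow3$ is immediate. Suppose that $n_*$ is bounded along a subsequence, and choose $j$ with $n_j=n_*$. The variable $T_j/\sqrt{\Sigma_{jj}}$ has the form $\mathbf s^T\Sigma^{-1/2}\mathbf T$ and is uniformly bounded below along that subsequence. So statement 3 fails. □

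*Corollary 3.2.* Put $\vartheta=\max_{j,d}2^{j_d}/K_d$, $\Omega=\operatorname{diag}(\nu_j^2\sqrt{v_j})$ and $\bar\Sigma=\Omega^{-1}\Sigma^\infty\Omega^{-1}$. The entry $\Sigma_{ij}$ is obtained from $\bar\Sigma_{ij}$ by multiplying the term at lag $x$ by
$$\frac{N\,|\mathcal K_i\cap(\mathcal K_j-x)|}{M_iM_j}=1+O\Big(\min\Big\{1,\ \vartheta+\sum_d|x_d|/K_d\Big\}\Big).$$
By (A-3), that term is bounded by the convolution of $|\beta_i(-\cdot)|$, $|\beta_j|$ and a fixed summable sequence $\pi_0$. The support assumption then gives
$$\max_{i,j}|\Sigma_{ij}-\bar\Sigma_{ij}|\le C\vartheta+\sum_x\pi_0(x)\min(1,\vartheta|x|)\to0 .$$
Each $\bar\Sigma_{ij}$ is the limit of $\Sigma_{ij}$ as all $K_d\to\infty$, so it is also at most $C2^{-|i-j|/4}$ in absolute value. Hence $\|\Sigma-\bar\Sigma\|_{\rm op}\to0$.

Since $n_*\ge\vartheta^{-D}$, Theorem 3.1 and (B-7) show that $\mathbf s^T\bar\Sigma^{-1/2}\mathbf T\to Z$ in total variation, uniformly over unit vectors. Finally, $\sqrt N(\hat{\boldsymbol\nu}-\boldsymbol\nu)=\Omega\mathbf T$, and $(\Sigma^\infty)^{-1/2}\Omega\bar\Sigma^{1/2}$ is orthogonal. □

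## Appendix C: Verification of the Conditions

By (C1) and (A-3), the spectral density $f_U$ is bounded above, and it is bounded below by assumption. The relation $\hat\psi(2^r\omega)=H_r(\omega)\hat\varphi(\omega)$ gives $h_r(l)=2^{-r}\int\psi(2^{-r}x)\varphi(x-l)\,dx$. Moreover $|\hat\varphi|\le1$, and $\hat\psi$ is entire and not identically zero. Therefore
$$\|h_r\|_\infty\le C2^{-r},\qquad\int_{|\omega|\le2^{-r}}|H_r|^2d\omega\ge c2^{-r}. \tag{C-1}$$
For integers $0\le e\le L/2$, the vanishing moments give $h_r=(1-B)^eh_r^{(e)}$. Here $h_r^{(e)}$ is supported in $[0,L_r)$ and bounded by $C2^{r(e-1)}$.

*Example 2.1.* The filter applied to $U$ is $\bigotimes_dh_{j_d}^{(e_d)}$. Its absolute value is at most $s_j\pi_j$, where $s_j=\prod_d2^{j_de_d}$, so $v_j\nu_j^2\le Cs_j^2$. Also
$$f=f_U\prod_d|1-e^{\mathrm i\omega_d}|^{-2e_d}\ge c\,s_j^2\,w_j^{-L}.$$
Integrating $|H_j|^2f$ over the box $|\omega_d|\le2^{-j_d}$ and using (C-1) gives $v_j\nu_j^2\ge cs_j^2$. Conditions (C2) and (C4) follow.

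*Example 2.2.* Let $q_t$ be the heat kernel on $\mathbb Z$. The filter applied to $U$ is a constant multiple of
$$\int_0^\infty t^{\delta/2-1}\bigotimes_d(q_t*h_{j_d})\,dt .$$
Unimodality gives $\|(1-B)q_t\|_1=2q_t(0)\le Ct^{-1/2}$. The semigroup property then gives $\|(1-B)^{L/2}q_t\|_1\le Ct^{-L/4}$. Moving the differences from $h_r$ to $q_t$, we obtain
$$\|q_t*h_r\|_1+2^r\|q_t*h_r\|_\infty\le C\min\{1,(2^r/\sqrt t)^{L/2}\}.$$
Since $0<\delta<L/2$, the filter is bounded by $s_j\pi_j$ with $s_j=2^{\delta\min_dj_d}$. Also $f\ge c|\omega|^{-2\delta}\ge cs_j^2w_j^{-2\delta}$. We conclude as in Example 2.1.

*Independent sums.* Both $f$ and $\nu_j^2$ add over the components, so (C4) is preserved. Each component of $\beta_j$ is multiplied by a ratio of standard deviations that is at most one, so (C2) is preserved.

*Estimating functions.* For $\chi(x)=x^2$, (C3) holds with $c_0=1$. For Tukey's biweight, $\chi(x)=x^2(1-z)_+^4$ with $z=x^2/c_T^2$, and
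$$x\chi'(x)=2x^2(1-z)_+^3(1-5z)\ge2x^2(1-8z).$$
Hence $\frac d{ds}\mathbb E\chi(sY_{j,0})\ge2sc_0$ on $[0,1]$, where $c_0=1-8c_T^{-2}\sup_j\mathbb EY_{j,0}^4$. Integrating from $s$ to $1$ gives (C3).
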